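# A Short Proof of Uniformity for Random Bayesian Networks with Constraints on Induced Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ide, Cozman and Ramos that their Markov chain PMMixed converges to the uniform distribution on connected directed acyclic graphs with bounds on induced width, node degree and number of arcs. The proof covers all satisfiable bounds on exact induced width, degree and arcs, every initial graph that meets them, and every mixing parameter $0<p<1$. One induction, which removes a leaf, replaces the straightening, reorienting and sorting of trees in the original argument.

## 1 INTRODUCTION

Algorithms for Bayesian networks are often tested on random graphs, and such tests are easier to interpret when the distribution of the graphs is known. Ide, Cozman and Ramos [6] proposed a Markov chain, called PMMixed, for drawing a connected directed acyclic graph uniformly under bounds on induced width, node degree and number of arcs. It combines two procedures of Ide and Cozman [5], and descends from a chain of Melançon, Dutour and Bousquet-Mélou [8]. The main theorem of [6] (Theorem 4, there and here) states that the chain is ergodic with uniform limit.

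The difficulty is irreducibility: any two graphs must be joined by moves that never break the bounds. The proof in [6] deletes arcs until a polytree remains, and then brings this polytree to a canonical form in three phases. It merges branches until a path is left, reverses arcs until the path is directed, and sorts the labels along the path. Each phase has its own moves, and the bounds must be checked for each. In the second phase the width is only claimed to stay at most two, so a width bound of one needs further argument.

Melançon and Philippe [9] follow the same plan for a related chain on connected acyclic graphs. Their intermediate graphs contain undirected cycles and freely chosen orientations, so their proof does not apply under all the bounds considered here.

We keep the initial deletion of arcs and dispense with all three phases. The idea is that a leaf never obstructs a move on the rest of a polytree, because it can first be hung from a node whose degree the move does not raise. By induction, all polytrees with a given leaf communicate. Any two nodes are the ends of some directed path, so all polytrees communicate. No canonical form is needed, and the bounds are checked once, in a single lemma.

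The pattern of deleting a vertex and then moving it out of the way is borrowed from the recoloring of degenerate graphs, where it was used by Dyer, Flaxman, Frieze and Vigoda [3] and by Cereceda, van den Heuvel and Johnson [2]; see [4, Theorem 3.1]. We have not seen it applied to this chain. The arguments for aperiodicity, symmetry and arc deletion follow [6], and are given in full so that no result of that paper is assumed.

Section 2 fixes terminology, Section 3 contains the proof, and Section 4 discusses its scope.

## 2 BASIC CONCEPTS

A *DAG* is a directed graph without directed cycles; two opposite arcs count as a directed cycle. Connectedness, degrees and paths ignore the direction of arcs, unless a path is called directed. A *leaf* is a node of degree one. A connected DAG is a *polytree* if its underlying undirected graph is a tree, and is *multi-connected* otherwise. A polytree with at least two nodes has at least two leaves.

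An *exchange* turns a polytree into another polytree on the same nodes by replacing one arc with a different arc that shares an endpoint with it. Reversing an arc is a special case. (For undirected trees such moves are known as pivots [1].) The inverse of an exchange is an exchange, and *an exchange raises the degree of at most one node*.

The *moral graph* of a DAG is formed by joining any two nodes with a common child and forgetting directions. Given an ordering of its nodes, process them from last to first, each time joining all earlier neighbors of the current node to one another. The *induced width* of the ordering is the largest number of earlier neighbors that a node has when processed. The *induced width* of the DAG is the minimum over all orderings.

Fix a set $N$ of $n\ge2$ labelled nodes and bounds $w,d,m$, where $d$ and $m$ may be infinite. A connected DAG on a nonempty subset of $N$ is *admissible* if it has induced width at most $w$, all degrees at most $d$, and at most $m$ arcs. Let $\Omega$ be the set of admissible DAGs on the whole of $N$.

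We assume that $\Omega$ is nonempty. This forces $w\ge1$ and $m\ge n-1$, and also $d\ge2$ unless $n=2$. For $n=2$ the bounds $d=1$ and $d=2$ are equivalent. Hence we may take

$$w\ge1,\qquad d\ge2,\qquad m\ge n-1. \tag{1}$$

We quote one textbook fact [7, Corollary 1.17 and Theorem 4.9]. A finite, irreducible, aperiodic Markov chain with transition matrix $P$ has a unique stationary distribution $\pi$, and $P^t(x,y)\to\pi(y)$ for all states $x,y$.

## 3 GENERATING RANDOM DAGS

Figure 1 restates one iteration of PMMixed. The parameter $p$ satisfies $0<p<1$, and the chain starts at any graph in $\Omega$. We write $P$ for its transition matrix.

```
Algorithm PMMixed: one iteration, from the current graph G
01. If G is a polytree, obtain H from G by AorR with probability p,
    and by AR otherwise. If G is multi-connected, obtain H by AorR.
02. If H is not admissible, stay at G.
03. Otherwise, if G is multi-connected and H is a polytree, move to H
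    with probability p and stay at G with probability 1 - p.
04. In all remaining cases, move to H.

Procedure AorR
01. Draw an ordered pair (i, j) of distinct nodes uniformly.
02. If i -> j is present, delete it unless this disconnects the graph.
    If it is absent, add it unless this creates a directed cycle.

Procedure AR
01. Draw an ordered pair (i, j) of distinct nodes uniformly, and toss
    a fair coin.
02. If i -> j is present, do nothing. Otherwise let k be the neighbor
    of j on the path between i and j (possibly k = i). Delete the arc
    between k and j; insert i -> j on heads, and j -> i on tails.
```

**Figure 1.** The chain of [6].

**Theorem 1** *Every state has positive self-loop probability, so the chain is aperiodic.*

*Proof.* Take an arc $a\to b$ of the current graph. With positive probability AorR is called and draws $(b,a)$. Adding $b\to a$ would create a directed cycle, so the graph is unchanged. QED

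**Theorem 2** *Let $K=n(n-1)$. For distinct $G,H\in\Omega$,*

$$P(G,H)=\begin{cases}
1/K & \text{if one is the other plus an arc, and neither is a polytree,}\\
p/K & \text{if one is the other plus an arc, and one is a polytree,}\\
(1-p)/(2K) & \text{if they are polytrees one exchange apart,}\\
0 & \text{otherwise.}
\end{cases}$$

*In particular, $P$ is symmetric and hence doubly stochastic.*

*Proof.* AorR can only add or delete one arc, and AR can only perform an exchange. If one of $G,H$ is the other plus an arc, AorR proposes $H$ exactly when it draws that arc, which has probability $1/K$. If one of the two is a polytree there is a further factor $p$, from line 01 when leaving the polytree and from line 03 when entering it.

Now let $H$ arise from $G$ by an exchange of arc $e$ for arc $f$. AR is called with probability $1-p$, so we need exactly one of its $2K$ equally likely outcomes to give $H$. The drawn nodes must be the endpoints of $f$, and for each order of these nodes only one side of the coin inserts $f$. It remains to see that exactly one order works.

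If $f=(a\to b)$ is the reversal of $e$, then $(a,b)$ works and $(b,a)$ does nothing. Otherwise $e$ and $f$ have a single common endpoint $b$; let $a$ be the other endpoint of $f$. The arc deleted by AR always meets $j$, so only $(i,j)=(a,b)$ can work. It does work: since $H$ is connected, $e$ separates $a$ from $b$ in $G$, so the path from $a$ to $b$ ends with $e$ and has at least two arcs. QED

The next lemma is all that we need to know about the bounds. We write $S+(u\to v)$ for the graph obtained from $S$ by adding a new node $v$ and the arc $u\to v$.

**Lemma 1**

(a) *A connected subgraph of an admissible DAG is admissible.*

(b) *Let $S$ be an admissible polytree, $u$ a node of degree at most one in $S$, and $v\in N$ a node outside $S$. Then $S+(u\to v)$ is admissible. In particular, every directed path on nodes of $N$ is admissible.*

*Proof.* (a) Degrees and the number of arcs cannot grow. The moral graph of the subgraph is contained in the original moral graph. If the two are processed in the same order, the containment persists at every step, so the induced width cannot grow either.

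(b) The new polytree has at most $n-1$ arcs, and $u$ and $v$ have degree at most two. The moral graph gains only the node $v$ and the edge $uv$. Append $v$ to an optimal ordering for $S$. Then $v$ has one earlier neighbor, and processing it adds no edge. By (1), all bounds hold. A directed path is built from a single node by repeating this operation. QED

**Theorem 3** *The chain is irreducible.*

*Proof.* From any graph in $\Omega$, delete one by one the arcs outside a spanning tree. By Lemma 1(a) and Theorem 2, these steps and their inverses have positive probability, as does every exchange between members of $\Omega$. It therefore suffices to prove the following claim and take $V=N$.

> *For every nonempty $V\subseteq N$, any two admissible polytrees on $V$ are linked by a sequence of exchanges through admissible polytrees.*

We use induction on $|V|$, the case $|V|=1$ being trivial. Let $|V|\ge2$, and let $L_v$ be the set of admissible polytrees on $V$ in which $v$ is a leaf. The sets $L_v$ cover all admissible polytrees on $V$. Any two of these sets meet, because a directed path through all of $V$ from $v$ to $v'$ lies in $L_v\cap L_{v'}$ by Lemma 1(b). So we only have to link two members $T,T'$ of the same set $L_v$.

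Call a member of $L_v$ an *extension* of the polytree left when $v$ is deleted. Two facts are needed.

(i) *Distinct extensions of the same polytree are one exchange apart.* Indeed, they differ only in the arc at $v$.

(ii) *If admissible polytrees $S,S'$ on $V\setminus\{v\}$ are one exchange apart, then they have extensions that are one exchange apart.* Indeed, $S$ has at least two leaves and the exchange raises at most one degree, so some node $u$ is a leaf of both $S$ and $S'$. By Lemma 1(b), $S+(u\to v)$ and $S'+(u\to v)$ lie in $L_v$, and they differ by the same exchange.

By Lemma 1(a) and the induction hypothesis, $T-v$ is linked to $T'-v$. Lift each exchange of this sequence by (ii). Use (i) to pass from $T$ to the first lift, from each lift to the next, and from the last lift to $T'$. (If $T-v=T'-v$, then (i) alone suffices.) This links $T$ to $T'$. QED

The main theorem of [6] follows.

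**Theorem 4** *Let $n\ge2$ and $0<p<1$, and suppose that the bounds on induced width, degree and number of arcs define a nonempty set $\Omega$. Then PMMixed is ergodic on $\Omega$, and its unique stationary distribution is uniform. Thus, for all $G,H\in\Omega$,*

$$\lim_{t\to\infty}P^t(G,H)=\frac1{|\Omega|}.$$

*Proof.* The chain is aperiodic by Theorem 1 and irreducible by Theorem 3. The uniform distribution is stationary by Theorem 2. Apply the fact quoted in Section 2. QED

## 4 APPLICATIONS AND LIMITS

The bounds enter the proof only through Lemma 1. Theorem 4 therefore survives any added constraint for which that lemma remains true. Examples are a bound of at least one on the number of parents, a bound of at least two on the number of children, and separate degree bounds, each at least two, for individual nodes.

The range $0<p<1$ is implicit in [6], and neither endpoint can be included in general. For $p=0$, a polytree never becomes multi-connected. For $p=1$ and $m=n-1$, the chain never moves.

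After their Theorem 4, the authors of [6] describe a modified chain with an additional procedure J, in which a heuristic estimate replaces induced width. Such an estimate need not satisfy Lemma 1(a), and we make no claim about that chain. Like the original theorem, Theorem 4 gives no bound on mixing time.

## 5 CONCLUSION

The uniformity of PMMixed rests on the symmetry of its moves and on two properties of admissible graphs: they are closed under taking connected subgraphs, and a leaf of an admissible polytree can always receive a new child. Given these properties, irreducibility follows by removing one leaf at a time. The same argument applies to all satisfiable bounds, including the tight cases $w=1$, $d=2$ and $m=n-1$.
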